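\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{program}{Program}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathsf{err}}
\newcommand{\fail}{\mathsf{fail}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\soft}{soft}

\title{Competing with the Erasure Oracle in Every Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bayesian estimation of a Gaussian signal from noisy measurements, each of which is handed to an omniscient adversary with probability $\eta$. Chen, Koehler, Moitra and Yau solved this problem for stable, observable, time-invariant dynamical systems. Their benchmark was an oracle that knows which measurements to erase.

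We show that the success of such an oracle is the only assumption one needs. For every $\eta<1/2$ there is an $\eps<1$ with the following property. In \emph{every} Gaussian model, whatever its horizon, state dimension or conditioning, if most of the signal can be estimated under erasures at rate $\eps$, then most of it can be estimated under corruptions at rate $\eta$. For scalar measurements one can take $\eps<4\sqrt\eta$, and our inequality fails for every $\eps<2\sqrt{\eta(1-\eta)}$. The estimator takes exponential time in general, but linear time for any time-varying system of fixed dimension, stable or not. We also give a polynomial-time estimator for arbitrary Gaussian priors, a reweighted Huber smoother. Its distance from the clean Bayes estimator is controlled by the information gain of the prior, for every $\eta<1/2$.
\end{abstract}

\section{Introduction}

\subsection{Background}

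We consider the following estimation problem.
\begin{enumerate}
\item[(1)] A signal $f=(f_1,\dots,f_n)$, with $f_i\in\R^m$, is drawn from a known centered Gaussian prior.
\item[(2)] The measurements are $y_i^*=f_i+v_i$, where the $v_i\sim\mathcal N(0,I_m)$ are independent of $f$ and of each other.
\end{enumerate}
We call this a \emph{Gaussian model}. The leading example is a linear dynamical system
\begin{equation}\label{eq:lds}
x_i=A_ix_{i-1}+w_i\in\R^d,\qquad f_i=B_ix_i,
\end{equation}
with independent centered Gaussians $x_0,w_1,w_2,\dots$. There the posterior mean is the Kalman smoother. Kriging, Gaussian process regression and Bayesian linear regression have the same form. In all of them the posterior mean is linear in the data, so one outlier can ruin it.

Following Schick and Mitter \cite{SM94}, Chen, Koehler, Moitra and Yau \cite{CKMY22} asked what happens when a random $\eta$ fraction of the measurements is replaced by adversarial values. They compared their estimator with an oracle that is told the corrupted times, and for which corruptions are therefore just erasures. Their theorem needs the system to be time-invariant, uniformly stable and observable. They set unstable systems aside on the grounds that the oracle itself diverges above a critical erasure rate \cite{SSF04}.

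\emph{But is the failure of the oracle the only obstacle to robust inference?} There are reasons for doubt. Erasures can be handled by linear algebra. An adversary can instead arrange its values to imitate another signal. When the number of unknowns is proportional to $n$, it has exponentially many signals to choose from, and a local success can spread through the correlations of the prior. We prove that, up to a change of rate that we determine within a factor of about two for scalar measurements, the answer is yes.

\subsection{Our Results}

\paragraph{The Corruption Model.} We use the model of \cite{CKMY22}. Each index joins a set $S$ independently with probability $\eta$. An adversary who sees $f$, $v$ and $S$ chooses $y_i$ for $i\in S$, and $y_i=y_i^*$ elsewhere. The estimator sees only $y$.

\paragraph{The Objective.} We measure error on the signal, since without observability the rest of the state cannot be estimated. We ask for accuracy at all but a small fraction of the indices. At this level of generality the exceptions are unavoidable: there is a model in which the oracle has bounded mean squared error and no robust estimator does (Appendix~\ref{app:mse}). Returning $y$ already fails only on an $\eta$ fraction of the indices. The task is to fail on arbitrarily fewer, and thus to repair nearly all of the corrupted measurements.

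\paragraph{Main Results.} Our first theorem makes no assumption on the prior.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:inf1}
For every $\eta<1/2$ there is an $\eps<\min\{1,4m\sqrt\eta\}$ such that the following holds in every Gaussian model. Suppose that under erasures at rate $\eps$ the oracle has mean squared error at most $V$ at all but a $\delta$ fraction of the indices. Then under corruptions at rate $\eta$ some estimator has error at most $(V/\delta)^{O(\log^2(1/\delta))}$ at all but an $O(\delta)$ fraction. The constants depend only on $\eta$ and $m$.
\end{theorem}

Nothing here depends on $n$, on the state dimension, or on the scale or conditioning of the prior. In the other direction, the adversary can always erase the measurements it controls. So take any family of models with $m=1$, and let $\eps_c$ and $\eta_c$ be the critical erasure and corruption rates for the error at a random index to be bounded in probability. Then
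\[
\eps_c^2/16\le\eta_c\le\eps_c,
\]
and $\eta_c\ge1/2$ whenever $\eps_c=1$. The square is necessary: Theorem~\ref{thm:inf1} is false for every $\eps<2\sqrt{\eta(1-\eta)}$ (Appendix~\ref{app:sqrt}).

For the system \eqref{eq:lds} with arbitrary $A_i$ and $B_i$, the estimator runs in time linear in $n$ when $d,m,\delta$ are fixed (Corollary~\ref{cor:lds}). Without noise, the proof shows that every linear code over every field that corrects random erasures also corrects adversarial errors at random locations, with the same $\eps$ (Theorem~\ref{thm:field}).

Our second theorem gives a fully polynomial algorithm. Let $\Sigma=\Cov(y^*)$, and let $\mathcal I(V)=\frac12\log\det(I+\Sigma/V)$ be the information gain at noise level $V$.

\begin{theorem}[Informal, see Theorem~\ref{thm:huber}]\label{thm:inf2}
For every Gaussian model, $\eta<1/2$ and $V\ge1$, a Huber smoother with thresholds computed from the prior returns $\hat f$ such that, for all $r\ge1$,
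\[
\frac1n\,\E\sum_{i}\min\Big\{1,\frac{\|\hat f_i-\E[f_i\mid y^*]\|^2}{r^2}\Big\}
\lesssim\frac{m^2}{(1-2\eta)^2}\Big(\frac{\widetilde O(\mathcal I(V))+1}{n}+\frac{V\sqrt\eta}{r}\Big).
\]
Here $\widetilde O$ hides at most a factor $(\log\log nm)^4$.
\end{theorem}

When the first term is small for large $V$, this gives bounded error at most indices for every $\eta<1/2$, and recovers the clean Bayes estimator as $\eta\to0$. This covers every time-varying system whose transitions grow at most polynomially, in any dimension and with no observability assumption (Corollary~\ref{cor:poly}).

We do not know whether Theorem~\ref{thm:inf1} can be achieved in polynomial time for all priors, or whether $2\sqrt{\eta(1-\eta)}$ is the exact rate. Our estimators are offline. Because we truncate the loss, our bounds do not imply the excess likelihood bound of \cite{CKMY22} for the systems treated there.

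\subsection{Further Related Work}

\noindent\textbf{Errors and Erasures in Coding Theory.} The closest relatives of Theorem~\ref{thm:inf1} concern linear codes over finite fields. Using an inequality of Samorodnitsky \cite{Sam20}, H\k{a}z{\l}a, Samorodnitsky and Sberlo \cite{HSS21} passed from erasures at rate $\eps$ to random errors at rate $\eta$ for binary codes, provided $2\sqrt{\eta(1-\eta)}<2^\eps-1$. Abawonse, H\k{a}z{\l}a and O'Donnell \cite{AHO25} treated other finite fields, with bounds that depend on the field size. A recent preprint \cite{Bha26} proves the sharp binary entropy inequality, at $\eps=2\sqrt{\eta(1-\eta)}$. We have to handle a continuum of signals, adversarial values and noise on every measurement.

\medskip\noindent\textbf{Intermittent Kalman Filtering.} For time-invariant systems, the erasure rate at which the oracle's mean squared error diverges was introduced in \cite{SSF04} and characterized by Park and Sahai \cite{PS13}. We treat the oracle's performance as a black box.

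\medskip\noindent\textbf{Robust Regression and Bayesian Inference.} Efficient algorithms for arbitrary designs with randomly located corruptions are known when measurements greatly outnumber parameters \cite{CKMY21,DPT21}. For sparse regression with random support they are known when the number of measurements is polynomial in the sparsity \cite{CMS25}. For us, measurements, parameters and corruptions may all be proportional. Work on Gaussian process optimization allows a budget on the total size of the corruptions \cite{BKS20}, or a sublinear number of unbounded ones \cite{EBK25}. Hopkins and Li \cite{HL24} study robust inference for broadcasting on trees.

\paragraph{Roadmap.} Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:main} and~\ref{sec:huber} prove the two main theorems and can be read independently. Appendix~\ref{app:ex} contains the lower bounds.

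\section{Technical Overview}\label{sec:overview}

\subsection{A Noiseless Warm-Up}

Suppose that the possible signals form a subspace and there is no noise. The oracle fails when the erased set contains the support $D$ of a nonzero signal. A robust estimator can be fooled as soon as $S$ contains \emph{half} of such a support. For one $D$ these events have probability $\eps^{|D|}$ and roughly $(2\sqrt{\eta(1-\eta)})^{|D|}$, which explains the square root. The difficulty is to sum over $D$. We only know that the union of the first events is unlikely, and this need not make the sum of their probabilities small.

The link is the dimension $\nu(U)$ of the space of signals supported in $U$. It is a Lipschitz function of $U$, so its mean at one erasure rate controls its exponential moments at a lower rate. Over a field of size $q$ there are $q^{\nu(U)}$ signals supported in $U$, which gives the sum we want. Over $\R$ we count supports instead. If each support $D\subseteq U$ has weight $(1-1/q)^{|D|}$, then the total weight is at most $q^{\nu(U)}$, for every \emph{real} $q>1$.

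\subsection{Our Techniques}

\paragraph{Noise Makes Every Set a Support.} With noise, we let $\nu(U)$ be the number of large eigenvalues of the oracle's posterior covariance. We give each set $D$ a \emph{defect}, which counts the entries on which a plausible perturbation supported in $D$ must stay small. Our main lemma says that the weighted count above survives if defects are penalized. To prove it, we pin the Gaussian at about $\nu(U)$ well-chosen points outside $D$. This identifies $D$ except on indices of small conditional variance. On those indices the perturbation is close to a subspace of tiny dimension, so it has few patterns.

\paragraph{Contraction across Scales.} The count yields a potential $\Psi$ that is small on a random set. If two explanations of the data both have small potential, then every large set on which they disagree has a large defect. We apply this to the level sets of their difference. It follows that the level sets shrink geometrically as the level increases.

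\paragraph{A Certificate for the Huber Smoother.} Matrix concentration would need all leverage scores to be $O(1/\log n)$, which fails when the prior has $\Theta(n)$ degrees of freedom. We ask for leverage about $1/t$ only on the eigenspace with variances above $e^t$. We then build a dual certificate by repeated clipping. The error left at one scale is exponentially small, and this pays for the larger variance at the next scale. To enforce the leverage condition we downweight a few measurements, and their number is essentially the information gain.

\section{Preliminaries}\label{sec:prelim}

\subsection{Generative Model}

Throughout, $0<\eta<1/2$ and logarithms are natural. Let $N=nm$. A vector $u\in\R^N$ has blocks $u_1,\dots,u_n\in\R^m$. We write $|u_i|$ for the maximum norm of a block, $\|\cdot\|$ for the Euclidean norm, and $\supp u=\{i:u_i\ne0\}$. We write $U\sim p$ when each index lies in $U\subseteq[n]$ independently with probability $p$. The corrupted set $S\sim\eta$ is independent of $(f,v)$.

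Put $J=\Sigma^{-1}$ and $\|u\|_J^2=u^\top Ju$. Since $\Sigma\succeq I$, we have $\|u\|_J\le\|u\|$. If $J_U$ is the principal submatrix on the blocks in $U$, then
\[
J_U^{-1}=\Cov(y^*_U\mid y^*_{U^c}).
\]
The oracle's mean squared error at $i$ is $\sigma_i^2(R)=\tr\Cov(f_i\mid y^*_{R^c})$. The two quantities we compare are
\[
\fail(\eps,V)=\frac1n\,\E_{R\sim\eps}\#\{i:\sigma_i^2(R)>V\},\qquad
\err(\hat f,r)=\frac1n\,\E\,\#\{i:\|\hat f_i-f_i\|>r\}.
\]

\subsection{Standard Facts}

The first fact follows from Cauchy interlacing and Markov's inequality.

\begin{fact}\label{fact:eig}
Suppose a positive semidefinite matrix has $k$ diagonal blocks of size $m$, and all but $b$ of them have trace at most $V$. Then at most $mb+kV/L$ of its eigenvalues exceed $L$.
\end{fact}

\begin{fact}[Hyperplane arrangements]\label{fact:cells}
Given $t$ affine functions on $\R^k$, the set of those that are positive at a point takes at most $\sum_{j\le k}\binom tj$ values.
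\end{fact}

Let $\soft_\tau(t)=\operatorname{sign}(t)(|t|-\tau)_+$, applied to vectors coordinatewise. It is odd and $1$-Lipschitz.

\begin{fact}[Gaussian concentration]\label{fact:conc}
If $X$ is an odd $\sigma$-Lipschitz function of a standard Gaussian vector, then $\Pr[|X|>t]\le2e^{-t^2/2\sigma^2}$. By integration, $\E\soft_\tau(X)^2\le4\sigma^2e^{-\tau^2/2\sigma^2}$.
\end{fact}

\begin{fact}[Sudakov--Fernique, see \cite{Cha05}]\label{fact:sf}
Let $X,Y$ be continuous Gaussian processes on a compact set with the same mean function. If $\Var(X_u-X_{u'})\le\Var(Y_u-Y_{u'})$ for all $u,u'$, then $\E\sup X\le\E\sup Y$.
\end{fact}

\section{From Erasures to Corruptions}\label{sec:main}

The main result of this section is the following.

\begin{theorem}\label{thm:main}
There are $\eps<\min\{1,4m\sqrt\eta\}$ and $C$, depending only on $\eta$ and $m$, with the following property. For every Gaussian model, $V\ge1$ and $\delta\in(0,1/2]$, there is an estimator $\hat f$ such that, against every adversary,
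\[
\err(\hat f,r)\le C\cdot\fail(\eps,V)+\delta,\qquad r=(V/\delta)^{C\log^2(1/\delta)}.
\]
\end{theorem}

In this section $C$ and $O(\cdot)$ depend only on $\eta$ and $m$.

\subsection{The Estimator}

We first choose the constants.

\begin{lemma}\label{lem:param}
There are $q>1$, $z\in(0,1)$ and $s_1$ such that, with
\[
\bar q=1-\frac1q,\quad s_0=z\bar q,\quad p=\eta\,\frac{s_1-s_0}{\bar q-s_0},\quad
\alpha=\frac{\log(1+z(q^m-1))}{m\log q},\quad\eps=\alpha+p(1-\alpha),
\]
we have $s_0s_1>1$, $\eta\le p<1$ and $\eps<\min\{1,4m\sqrt\eta\}$.
\end{lemma}

\begin{proof}
Note that $z\le\alpha<1$ by concavity of the logarithm. Also $s_0s_1>1$ forces $s_1>\bar q$ and hence $p\ge\eta$.

Suppose $4m\sqrt\eta\le1$. Take $q=4^{1/m}$, $z=m\sqrt\eta$ and $s_1=1.01/s_0$. Then $\bar q\ge3/(4m)$, so
\[
p\le\frac{1.01\,\eta}{z\bar q^2(1-z)}\le\frac{1.8z}{1-z}<1,\qquad
\eps\le\frac{3z}{\log4}+p(1-z)<4z.
\]
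Otherwise take $s_0=\sqrt{\eta/(1-\eta)}$. Since $\eta/s_0+(1-\eta)s_0=2\sqrt{\eta(1-\eta)}<1$, we can choose $s_1>1/s_0$ and $q$ with $\eta s_1+(1-\eta)s_0<\bar q$. Then $z=s_0/\bar q<1$ and $p<1$, so $\eps<1$.
\end{proof}

Now fix $L\ge1$ and $\delta\in(0,1/2]$, and set $\xi=\delta^2$ and $M=2m\sqrt{L/\xi^3}$.

\begin{definition}
The \emph{nullity} $\nu(U)$ is the number of eigenvalues of $J_U^{-1}$ that exceed $L$. The \emph{defect} of $D\subseteq[n]$ is
\[
\df(D)=\min\big\{\#\{i\in D:|u_i|<M\}\ :\ \supp u\subseteq D,\ \|u\|_J^2\le n\big\}.
\]
The \emph{potential} of $S\subseteq[n]$ is
\[
\Psi(S)=\log\sum_{D\subseteq[n]}s_1^{|D\cap S|}\,s_0^{|D\setminus S|}\,\xi^{\df(D)}.
\]
\end{definition}

The term $D=\emptyset$ shows that $\Psi\ge0$. Interlacing, applied to $J_U$, gives
\begin{equation}\label{eq:lip}
0\le\nu(U\cup\{i\})-\nu(U)\le m.
\end{equation}

\begin{program}\label{prog:main}
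Minimize $\Psi(\hat S)$ over sets $\hat S\subseteq[n]$ and vectors $\hat y\in\R^N$ subject to
\[
\hat y_i=y_i\ \text{ for all }i\notin\hat S,\qquad\|\hat y\|_J^2\le N/\delta.
\]
Output $\hat f=\hat y$.
\end{program}

The pair $([n],0)$ is always feasible.

\subsection{Counting Approximate Supports}

The heart of the proof is the following bound, which involves the prior only through the nullity.

\begin{lemma}\label{lem:count}
Let $\zeta=\xi\log(qe^{3m}/\xi^2)$. For every $U\subseteq[n]$,
\[
\sum_{D\subseteq U}\bar q^{\,|D|}\,\xi^{\df(D)}\le q^{\nu(U)}e^{\zeta n}.
\]
\end{lemma}

Fix $U$. Write $\nu=\nu(U)$, $b=\nu+\lfloor\xi n\rfloor$ and $G=J_U^{-1}$, and let $Y\sim\mathcal N(0,G)$. We start with a maximal-volume argument, as in \cite{GT01}.

\begin{lemma}\label{lem:pin}
Every $F\subseteq U$ has a subset $P$ with $|P|\le b$ such that each scalar coordinate of $Y_F$ has variance at most $mL/\xi$ given $Y_P$.
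\end{lemma}

\begin{proof}
If $Y_F$ has at most $b$ scalar coordinates, take $P=F$. Otherwise let $K$ be a set of $b$ of them that maximizes $\det G_K$. Let $k\notin K$ be another one and put $K'=K\cup\{k\}$. By interlacing, $G_{K'}$ has at least $b+1-\nu\ge\xi n$ eigenvalues that are at most $L$. So $\tr G_{K'}^{-1}\ge\xi n/L$. As $|K'|\le N$, some $j\in K'$ satisfies
\[
\frac{\xi}{mL}\le(G_{K'}^{-1})_{jj}=\frac{\det G_{K'\setminus\{j\}}}{\det G_{K'}}
\le\frac{\det G_K}{\det G_{K'}}=\frac1{\Var(Y_k\mid Y_K)}.
\]
Let $P$ consist of the blocks that meet $K$. Further conditioning can only reduce variances.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We adapt the random sampling argument of Clarkson and Shor \cite{CS89}. For $D\subseteq U$, let $P_D$ be given by Lemma~\ref{lem:pin} with $F=U\setminus D$. Say that $Z$ \emph{captures} $D$ if $P_D\subseteq Z\subseteq U\setminus D$. A random $Z\subseteq U$ of rate $1/q$ captures $D$ with probability at least $q^{-b}\bar q^{\,|D|}$. Therefore
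\begin{equation}\label{eq:capture}
\sum_{D\subseteq U}\bar q^{\,|D|}\xi^{\df(D)}\le q^b\max_Z\sum_{D\text{ captured by }Z}\xi^{\df(D)}.
\end{equation}

Fix $Z$. Let $G^Z=\Cov(Y\mid Y_Z)$, which is $J_{U\setminus Z}^{-1}$ padded with zeros. Let $F_Z\subseteq U$ be the set of blocks on which all diagonal entries of $G^Z$ are at most $mL/\xi$. If $Z$ captures $D$, then $U\setminus D\subseteq F_Z$. So $D$ is determined by $D\cap F_Z$.

The restriction of $G^Z$ to $F_Z$ has trace at most $nm^2L/\xi$. Let $H$ be the span of its eigenvectors with eigenvalue above $m^2L/\xi^2$. Then $\dim H\le\xi n$. For $h\in H$ define the pattern $\Pi(h)=\{i\in F_Z:|h_i|>M/2\}$. It is determined by at most $2N$ strict affine inequalities. By Fact~\ref{fact:cells}, the number of patterns is at most
\begin{equation}\label{eq:patterns}
\sum_{j\le\xi n}\binom{2N}{j}\le\xi^{-\xi n}(1+\xi)^{2N}.
\end{equation}

Now let $Z$ capture $D$, and let $u$ attain $\df(D)$. Since $u$ is supported in $U\setminus Z$ and $\|u\|_J^2\le n$, we can write $u_U=(G^Z)^{1/2}a$ with $\|a\|^2\le n$. Hence $u_{F_Z}=h+h'$ with $h\in H$ and $\|h'\|^2\le nm^2L/\xi^2$. By the choice of $M$, at most $\xi n$ blocks have $|h'_i|\ge M/2$. Consider any other $i\in F_Z$. If $i\notin D$, then $u_i=0$ and $i\notin\Pi(h)$. If $|u_i|\ge M$, then $i\in\Pi(h)$. It follows that
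\[
|(D\cap F_Z)\,\triangle\,\Pi(h)|\le\xi n+\df(D).
\]
The pattern and this symmetric difference determine $D$. Summing over both and using \eqref{eq:patterns},
\[
\sum_{D\text{ captured by }Z}\xi^{\df(D)}\le\xi^{-\xi n}(1+\xi)^{2N}\cdot\xi^{-\xi n}(1+\xi)^n\le\xi^{-2\xi n}e^{3m\xi n}.
\]
Substituting into \eqref{eq:capture} proves the lemma.
\end{proof}

\subsection{Random Sets Have Small Potential}

For rank functions of binary codes, the next inequality goes back to Samorodnitsky \cite{Sam20,HSS21}. It needs only the Lipschitz property.

\begin{lemma}\label{lem:lip}
If $g:2^{[n]}\to\R$ satisfies $0\le g(U\cup\{i\})-g(U)\le m\log q$ for all $U$ and $i$, then
\[
\log\E_{U\sim z}\,e^{g(U)}\le\E_{U\sim\alpha}\,g(U).
\]
\end{lemma}

\begin{proof}
The convex function $t\mapsto\log(1-z+ze^t)$ equals $\alpha t$ at $t=0$ and at $t=m\log q$. So it is at most $\alpha t$ in between. Let $g_0$ and $g_1$ be the values of $\log\E e^{g(U)}$ conditioned on $n\notin U$ and on $n\in U$. Then $0\le g_1-g_0\le m\log q$, and so
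\[
\log\big((1-z)e^{g_0}+ze^{g_1}\big)\le(1-\alpha)g_0+\alpha g_1.
\]
Now bound $g_0$ and $g_1$ by induction on $n$.
\end{proof}

\begin{lemma}\label{lem:potential}
$\E_{S\sim\eta}\Psi(S)\le\log q\cdot\E_{R\sim\eps}\,\nu(R)+\zeta n$.
\end{lemma}

\begin{proof}
Generate $S$ by drawing $R_0\sim p$ and keeping each element with probability $\eta/p$. Given $R_0$, the weights of the indices in $\Psi(S)$ are independent. An index outside $R_0$ has weight $s_0=z\bar q$. An index in $R_0$ has mean weight $s_0+(s_1-s_0)\eta/p=\bar q$. Hence
\[
\E\big[e^{\Psi(S)}\mid R_0\big]=\sum_D\bar q^{\,|D|}z^{|D\setminus R_0|}\xi^{\df(D)}
=\E_{U\sim z}\sum_{D\subseteq R_0\cup U}\bar q^{\,|D|}\xi^{\df(D)}
\le e^{\zeta n}\,\E_{U\sim z}\,q^{\nu(R_0\cup U)},
\]
by Lemma~\ref{lem:count}. Jensen's inequality, \eqref{eq:lip} and Lemma~\ref{lem:lip} give
\[
\E[\Psi(S)\mid R_0]\le\zeta n+\log q\cdot\E_{U\sim\alpha}\,\nu(R_0\cup U).
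\]
Average over $R_0$, and note that $R_0\cup U\sim\eps$.
\end{proof}

\subsection{Contraction across Scales}

\begin{lemma}\label{lem:spectral}
For $r=(L/\delta)^{C\log^2(1/\delta)}$, the output of Program~\ref{prog:main} satisfies
\[
\E\,\#\{i:\|\hat y_i-f_i\|>r\}\le C\big(\E_{R\sim\eps}\,\nu(R)+\delta n\big).
\]
\end{lemma}

\begin{proof}
Since $\E\|y^*\|_J^2=N$, the pair $(S,y^*)$ is feasible with probability at least $1-\delta$. Assume that it is, and put $u=\hat y-y^*$. Then
\[
\Psi(\hat S)\le\Psi(S),\qquad\supp u\subseteq S\cup\hat S,\qquad\|u\|_J\le2\sqrt{N/\delta}.
\]
Let $D\subseteq S\cup\hat S$. The terms indexed by $D$ in $e^{\Psi(S)}$ and $e^{\Psi(\hat S)}$ have product at least $(s_0s_1)^{|D|}\xi^{2\df(D)}$. With $c=\log(s_0s_1)>0$ and $\ell=2\log(1/\xi)$, this gives
\begin{equation}\label{eq:pair}
c\,|D|\le2\Psi(S)+\ell\,\df(D).
\end{equation}

Define levels $t_k=(2/\sqrt\delta)(2M\sqrt m)^k$, level sets $D_k=\{i:|u_i|\ge t_k\}$ and sizes $n_k=|D_k|$. Let $u^{(k)}$ agree with $u$ on $D_k$ and vanish elsewhere. Because $J\preceq I$,
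\[
\|u^{(k)}\|_J\le\|u\|_J+t_k\sqrt N\le2t_k\sqrt N.
\]
So $u^{(k)}/(2t_k\sqrt m)$ is admissible in the definition of $\df(D_k)$, and it shows that $\df(D_k)\le n_k-n_{k+1}$. By \eqref{eq:pair},
\[
c\,n_{k+1}\le c\,n_k\le2\Psi(S)+\ell\,(n_k-n_{k+1}).
\]
Solving this recursion gives
\[
n_k\le\frac{2\Psi(S)}c+\Big(\frac\ell{c+\ell}\Big)^kn.
\]
For $k=\lceil(1+\ell/c)\log(1/\delta)\rceil$ the last term is at most $\delta n$.

If $i\notin D_k$ and $\|v_i\|^2\le m/\delta$, then $\|\hat y_i-f_i\|\le\sqrt m\,t_k+\sqrt{m/\delta}\le r$. The condition on $v_i$ fails with probability at most $\delta$. So the expected number of bad indices is at most $2\E\Psi(S)/c+3\delta n$. Lemma~\ref{lem:potential} finishes the proof, since $\zeta=O(\delta)$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=(V+m)/\delta$. For $i\in R$, the $i$-th diagonal block of $J_R^{-1}$ has trace $\sigma_i^2(R)+m$. By Fact~\ref{fact:eig},
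\[
\E_{R\sim\eps}\,\nu(R)\le mn\cdot\fail(\eps,V)+\delta n.
\]
Apply Lemma~\ref{lem:spectral}, and divide $\delta$ by a constant.
\end{proof}

All the defects can be found by solving $(2m+2)^n$ convex quadratic programs. Indeed, each block of $u$ is either zero, unconstrained, or required to have a specified coordinate at least $M$ or at most $-M$. Feasibility of a given $\hat S$ is a least squares problem. So Program~\ref{prog:main} takes $(2m)^{O(n)}$ such steps. For dynamical systems we can do much better.

\begin{corollary}\label{cor:lds}
For the system \eqref{eq:lds}, with arbitrary $A_i$, $B_i$ and process noise covariances, the guarantee of Theorem~\ref{thm:main} can be achieved with $n\cdot(2m)^{O(d/\delta)}$ arithmetic operations and quadratic programs in $O(d/\delta)$ variables.
\end{corollary}

\begin{proof}
Let $t=\lceil2d/\delta\rceil$, and assume $n\ge t$, since otherwise there is nothing to prove. Cut time into intervals of length between $t$ and $2t$. On each interval $E$, run Program~\ref{prog:main} for the marginal law of $y^*_E$, with $L=(V+m)/\delta$.

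The nullity for this run counts the large eigenvalues of $\Cov(y^*_{R\cap E}\mid y^*_{E\setminus R})$. Conditioning also on the first and last states of $E$ changes this matrix by one of rank at most $2d$. By the Markov property, the result is dominated by $\Cov(y^*_{R\cap E}\mid y^*_{R^c})$. So by Fact~\ref{fact:eig} the nullity is at most
\[
2d+m\cdot\#\{i\in E:\sigma_i^2(R)>V\}+\delta|E|.
\]
Since $2d\le\delta|E|$, we can sum Lemma~\ref{lem:spectral} over the intervals and rescale $\delta$.
\end{proof}

Without noise the additive $\delta$ disappears, and the field is irrelevant.

\begin{theorem}\label{thm:field}
Let $\mathbb F$ be any field and $\mathcal C\subseteq(\mathbb F^m)^n$ any linear subspace. Let $\nu(U)$ be the dimension of the space of codewords supported in $U$. Let $\Delta(S)$ be the largest number of blocks on which a nearest-codeword decoder can err, over all codewords and all corruptions in $S$. Then, with $\eps$ as in Theorem~\ref{thm:main},
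\[
\E_{S\sim\eta}\,\Delta(S)\le C\cdot\E_{R\sim\eps}\,\nu(R).
\]
\end{theorem}

\begin{proof}
In $\Psi$, replace $\xi^{\df(D)}$ by the indicator that $D$ is the support of a codeword. For such a $D\subseteq U$, choose a minimal $P_D\subseteq U\setminus D$ such that every codeword supported in $U\setminus P_D$ is supported in $D$. Each element of $P_D$ lowers the dimension, so $|P_D|\le\nu(U)$. If $Z$ captures $D$, then $D$ is the union of the supports contained in $U\setminus Z$. So $Z$ captures at most one $D$, and Lemmas~\ref{lem:count} and~\ref{lem:potential} hold with $\zeta=0$. The decoder's error is a codeword whose support $D$ satisfies $|D\cap S|\ge|D|/2$. Hence $\Psi(S)\ge\frac12\Delta(S)\log(s_0s_1)$.
\end{proof}

\section{A Polynomial-Time Estimator}\label{sec:huber}

In this section $C$ is an absolute constant and $\gamma=1-2\eta$. The letter $i$ indexes blocks, and $k\in[N]$ indexes scalar coordinates or eigenvalues. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\Sigma$, and define
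\[
\Gamma(V)=\sum_{k=1}^N\ell_k\log^4(e+\ell_k),\qquad\ell_k=\min\{\log(1+\lambda_k/V),\ \log2N\}.
\]
In particular $\Gamma(V)\le2\mathcal I(V)\log^4(e+\log2N)$. Let $\bar f=\E[f\mid y^*]=(I-J)y^*$ be the clean Bayes estimator.

\begin{theorem}\label{thm:huber}
For every Gaussian model and $V\ge1$, the output of Program~\ref{prog:huber} below satisfies, against every adversary and for every $r\ge1$,
\[
\E\sum_{i=1}^n\min\Big\{1,\frac{\|\hat f_i-\bar f_i\|^2}{r^2}\Big\}
\le\frac{Cm^2}{\gamma^2}\Big(\Gamma(V)+1+\frac{V\sqrt\eta}{r}\,n\Big).
\]
The program is a convex quadratic program, and its weights are computed in polynomial time.
\end{theorem}

\subsection{Choosing the Weights}

Let $j_*\ge1$ be the least integer with $2^{j_*}\ge\log2N$. For $1\le j\le j_*$ put
\[
\theta=\frac{\gamma}{12\sqrt m},\qquad\theta_j=\frac{\theta}{2j^2},\qquad
\kappa_j=\frac{\theta_j^2}{32\cdot2^j},\qquad V_j=Ve^{2^j}.
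\]
For a diagonal matrix $W$, let $Q=W\Sigma W$, and let $P_j$ project onto the eigenvectors of $Q$ with eigenvalue above $V_j$. The next lemma is a multiscale form of the reweighting in \cite{CLM15}.

\begin{lemma}\label{lem:weights}
In polynomial time we can find a diagonal $W$ with entries in $(0,1]$ such that $(P_j)_{kk}\le\kappa_j$ for all $j,k$, and such that $T=\{k:W_{kk}<1\}$ has size at most $Cm\Gamma(V)/\gamma^2$.
\end{lemma}

\begin{proof}
Let $\tau_k=\sum_j(2/\kappa_j)\big(Q(Q+V_jI)^{-1}\big)_{kk}$. Start from $W=I$, and while some $\tau_k>1$, halve $W_{kk}$. If $a_k$ is the $k$-th column of $\Sigma^{1/2}$, then
\[
\big(Q(Q+V_jI)^{-1}\big)_{kk}=W_{kk}^2\,a_k^\top\Big(V_jI+\sum_lW_{ll}^2a_la_l^\top\Big)^{-1}a_k.
\]
In particular $\tau_k\le CW_{kk}^2\Sigma_{kk}/\theta^2$, so each weight is halved $O(\log(\Sigma_{kk}/\theta))$ times. At the end $(P_j)_{kk}\le\kappa_j$, because $P_j\preceq2Q(Q+V_jI)^{-1}$.

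The same formula shows that a halving divides $\tau_k$ by at most $4$ and decreases no other $\tau_l$. So $\tau_k>1/4$ for all $k\in T$. The $k$-th eigenvalue of $Q$ is at most $\lambda_k$, and therefore
\[
|T|\le4\sum_k\tau_k\le\frac{C}{\theta^2}\sum_k\sum_{j\le j_*}2^jj^4\frac{\lambda_k}{\lambda_k+V_j}.
\]
If $\lambda_k\le V$, the inner sum is at most $C\lambda_k/V\le C'\ell_k$. Otherwise $\ell_k\ge\log2$, and the terms with $2^j\le4\ell_k$ add up to at most $C\ell_k\log^4(e+\ell_k)$. Since $2^{j_*}\le4\log2N$, further terms exist only if $\ell_k=\log(1+\lambda_k/V)$. They then have $\lambda_k/V_j\le e^{-3\cdot2^j/4}$ and add up to at most $C$.
\end{proof}

\begin{program}\label{prog:huber}
With $W$ from Lemma~\ref{lem:weights} and $h=8\sqrt{2\log(1/\eta)}/\gamma$, let $\hat y$ minimize
\[
\tfrac12\|\hat y\|_J^2+h\,\|W(y-\hat y)\|_1 .
\]
Output $\hat f=(I-J)\hat y$.
\end{program}

Equivalently, $\hat f$ is the maximum a posteriori estimate in which the squared residual of coordinate $k$ is replaced by the Huber loss with threshold $hW_{kk}$.

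\subsection{The Multiscale Certificate}

Fix $r\ge1$ and let $\mathcal B=\{u:\|Wu\|_1\le nr\}$. Repeated clipping was used by Lyubarskii and Vershynin \cite{LV10} to construct Kashin representations. Here the subspace changes at every step, and Gaussian concentration controls what is left over.

\begin{lemma}\label{lem:cert}
Let $\rho_0\in\R^N$ be an odd $1$-Lipschitz function of a standard Gaussian vector, with $\E\|\rho_0\|^2\le\beta N$ and $\beta\le2$. For every $a>0$,
\[
\E\sup_{u\in\mathcal B}\Big(a\langle\rho_0,Wu\rangle-a\theta\|Wu\|_1-\tfrac14\|u\|_J^2\Big)\le Ca^2V\beta^{3/4}N+a\beta^{3/8}r.
\]
\end{lemma}

\begin{proof}
Define $\rho_j=\soft_{\theta_j}(P_j\rho_{j-1})$. Each $\rho_j$ is odd and $1$-Lipschitz, and $\|\rho_j\|\le\|\rho_0\|$. Every row of $P_j$ has norm at most $\sqrt{\kappa_j}$, so each coordinate of $P_j\rho_{j-1}$ is odd and $\sqrt{\kappa_j}$-Lipschitz. By Fact~\ref{fact:conc}, for $j\ge1$,
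\begin{equation}\label{eq:rho}
\E\|\rho_j\|^2\le N\min\{\beta,e^{-16\cdot2^j}\}\le N\beta^{3/4}e^{-4\cdot2^j}.
\end{equation}
By telescoping, $\rho_0=c+b+\rho_{j_*}$, where
\[
c=\sum_{j=1}^{j_*}(P_j\rho_{j-1}-\rho_j),\qquad b=\sum_{j=1}^{j_*}(I-P_j)\rho_{j-1}.
\]
We bound the three pieces in turn. First, $\|c\|_\infty\le\sum_j\theta_j\le\theta$, so $\langle c,Wu\rangle\le\theta\|Wu\|_1$.

Second, $\langle b,Wu\rangle\le\sqrt{b^\top Qb}\,\|u\|_J$, so $a\langle b,Wu\rangle-\frac14\|u\|_J^2\le a^2b^\top Qb$. By Minkowski's inequality and \eqref{eq:rho},
\[
(\E\,b^\top Qb)^{1/2}\le\sum_j\big(V_j\,\E\|\rho_{j-1}\|^2\big)^{1/2}\le C(V\beta^{3/4}N)^{1/2}.
\]

Third, $\langle\rho_{j_*},Wu\rangle\le nr\|\rho_{j_*}\|$ on $\mathcal B$, and $\E\|\rho_{j_*}\|\le\beta^{3/8}/N$ by \eqref{eq:rho} and the choice of $j_*$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:huber}]
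Let $\hat u=\hat y-y^*$ and $g=-Jy^*\sim\mathcal N(0,J)$. Let $\omega_i=1$ for $i\in S$ and $\omega_i=-1$ otherwise, so that $\E\omega_i=-\gamma$. Write
\[
\phi_i(u)=\|(Wu)_i\|_1,\qquad\mathcal E(u)=\|u\|_J^2+h\gamma\|Wu\|_1.
\]
First-order optimality of $\hat y$ and the triangle inequality give
\[
\langle J\hat y,\hat u\rangle\le h\big(\|W(y-y^*)\|_1-\|W(y-\hat y)\|_1\big)\le h\sum_i\omega_i\phi_i(\hat u).
\]
Equivalently, $u=\hat u$ satisfies
\begin{equation}\label{eq:basic}
\mathcal E(u)\le\langle g,u\rangle+h\sum_i(\omega_i+\gamma)\phi_i(u).
\end{equation}
This inequality survives multiplying $u$ by any $t\in[0,1]$. Let $\tilde u=t\hat u$ for the largest such $t$ with $\tilde u\in\mathcal B$.

\emph{Reduction to $\mathcal E(\tilde u)$.} Let $\mathcal L$ be the sum in the theorem. We claim that
\begin{equation}\label{eq:loss}
\mathcal L\le|T|+2\mathcal E(\tilde u)/r.
\end{equation}
Note that $h\gamma\ge1$. If $t<1$, then $\mathcal E(\tilde u)\ge nr$ and the claim is trivial. If $t=1$, use $\hat f-\bar f=\hat u-J\hat u$. A block that does not meet $T$ contributes at most $2\phi_i(\hat u)/r+2\|(J\hat u)_i\|^2/r^2$, and $\|J\hat u\|\le\|\hat u\|_J$. This proves \eqref{eq:loss}.

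Split $g=g'+g''$, where $g'=\E[g\mid g_T]$. By \eqref{eq:basic}, $\frac14\mathcal E(\tilde u)\le X_1+X_2+X_3$, where $X_1,X_2,X_3$ are the suprema over $\mathcal B$ of
\[
\langle g',u\rangle-\tfrac14\mathcal E(u),\qquad
\langle g'',u\rangle-\tfrac14\mathcal E(u),\qquad
h\sum_i(\omega_i+\gamma)\phi_i(u)-\tfrac14\mathcal E(u).
\]

\emph{Downweighted coordinates.} We have $X_1\le g'^\top\Sigma g'=g_T^\top\Cov(g_T)^{-1}g_T$. So $\E X_1\le|T|$.

\emph{Gaussian noise.} The vector $g''$ vanishes on $T$, so $\langle g'',u\rangle=\langle g'',Wu\rangle$. Its covariance is at most $I$. Hence $\rho_0=\soft_{h\gamma/8}(g'')$ is an odd $1$-Lipschitz function of a standard Gaussian, and $\E\|\rho_0\|^2\le4\eta N$ by Fact~\ref{fact:conc}. Also $\|g''-\rho_0\|_\infty\le h\gamma/8$ and $\theta\le h\gamma/8$. Lemma~\ref{lem:cert} with $a=1$ gives
\[
\E X_2\le CV\eta^{3/4}N+Cr.
\]

\emph{Corruptions.} By Jensen's inequality, $\E X_3$ can only increase if we replace $\omega_i+\gamma$ by $\omega_i-\omega_i'$ for an independent copy $\omega'$. This difference has the law of
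\[
2\chi_i\operatorname{sign}(G_i)=\sqrt{2\pi}\,\chi_i\,\E[G_i\mid\operatorname{sign}(G_i)],
\]
where the $G_i$ are standard Gaussians and the $\chi_i$ are Bernoulli variables of mean at most $2\eta$, all independent. By Jensen again, we may replace it by $\sqrt{2\pi}\,\chi_iG_i$.

Condition on $\chi$. Since $|\phi_i(u)-\phi_i(u')|\le\sqrt m\,\|(Wu-Wu')_i\|$, Fact~\ref{fact:sf} lets us replace $\sum_i\chi_iG_i\phi_i(u)$ by $\sqrt m\,\langle\rho_0,Wu\rangle$. Here $\rho_0$ is standard Gaussian on the blocks with $\chi_i=1$ and zero elsewhere. Apply Lemma~\ref{lem:cert} with $\beta=\frac1n\sum_i\chi_i$ and $a=h\sqrt{2\pi m}$, which satisfies $a\theta\le h\gamma/4$. Averaging over $\chi$ and using concavity,
\[
\E X_3\le Ch^2mV\eta^{3/4}N+Ch\sqrt m\,\eta^{3/8}r\le\frac{Cm^2}{\gamma^2}\big(V\sqrt\eta\,n+r\big).
\]
The three bounds, \eqref{eq:loss} and Lemma~\ref{lem:weights} prove the theorem.
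\end{proof}

\begin{corollary}\label{cor:poly}
In \eqref{eq:lds}, suppose that $\Cov(w_i)\preceq I$, $\|B_i\|\le\rho$ and $\|A_i\cdots A_{j+1}\|\le\rho\,(i-j+1)^s$ for all $j\le i$, where $\rho\ge1$ and $s\ge0$. Then, for any covariance of $x_0$, Theorem~\ref{thm:huber} applies with
\[
\frac{\Gamma(V)}n\le C_s\Big((m+d)\,(\rho^4/V)^{1/(4s+4)}+\frac{d\log^2(2N)}n\Big).
\]
\end{corollary}

\begin{proof}
Cut time into $\lceil n/t\rceil$ intervals of length at most $t$. The signal is the free response to the first state of each interval, plus the response to the later process noise in that interval. The first part lies in a fixed subspace of dimension at most $d\lceil n/t\rceil$. The second has covariance at most $\rho^4t^{2s+2}I$. So $\lambda_k\le2\rho^4t^{2s+2}$ whenever $k>d\lceil n/t\rceil$.

For $k>2d$ we may take $t=\lceil2dn/k\rceil$. The $k$-th term of $\Gamma(V)$ is then at most
\[
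C_s(\lambda_k/V)^{1/(4s+4)}\le C_s'(\rho^4/V)^{1/(4s+4)}\sqrt{1+2dn/k},
\]
and $\sum_{k\le N}\sqrt{1+2dn/k}\le3n(m+d)$. Each of the first $2d$ terms is at most $C\log^2(2N)$.
\end{proof}

\appendix
\section{Some Limiting Examples}\label{app:ex}

All of these examples have $m=1$.

\subsection{The Square Root Is Necessary}\label{app:sqrt}

\begin{lemma}
Let $\eps<2\sqrt{\eta(1-\eta)}$. For every $C$ there is a $\delta>0$ such that, for every $r$, some Gaussian model and adversary force $\err(\hat f,r)>C\cdot\fail(\eps,1)+\delta$ for all estimators.
\end{lemma}

\begin{proof}
Let $n$ be even and $f_1=\dots=f_n=x\sim\mathcal N(0,\Lambda)$. One measurement brings the oracle's variance below $1$, so $\fail(\eps,1)\le\eps^n$. When $|S|=n/2$, the adversary reports on $S$ the measurements of an independent copy $(x',v')$. On this event, exchanging $(x,v,S)$ with $(x',v',S^c)$ preserves both the distribution and the data. So each $\hat f_i$ errs by more than $r$ with conditional probability at least $\frac12\Pr[|x-x'|>2r]$. This exceeds $1/3$ for large $\Lambda$, and then
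\[
\err(\hat f,r)\ge\frac13\binom n{n/2}\big(\eta(1-\eta)\big)^{n/2}\ge\frac{\big(2\sqrt{\eta(1-\eta)}\big)^n}{3(n+1)}.
\]
Choose $n$ so that the right side exceeds $C\eps^n$, and let $\delta$ be half the difference.
\end{proof}

The square root also appears when the oracle is essentially perfect. Take a real Reed--Solomon code of length $k$ and codimension $t=\lfloor ak\rfloor$, and measure each symbol twice without noise. If $\eps^2<a$, the oracle recovers everything with probability tending to one. If $2\eta(1-\eta)>a$, then with probability tending to one at least $t+1$ symbols have exactly one corrupted copy. Let $c$ be a codeword whose support is the first $t+1$ of them. Let $S'$ be obtained from $S$ by switching the corrupted copy of these symbols. Then $S'$ is as likely as $S$, and the word that equals $c$ on $S$ and zero elsewhere can arise from both $(0,S)$ and $(c,S')$. Any decoder errs on at least $t+1$ measurements in one of the two cases.

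\subsection{Mean Squared Error Does Not Transfer}\label{app:mse}

Let $x\sim\mathcal N(0,1)$, $f_1=\dots=f_{n-1}=x$ and $f_n=nx$. For any $\eps<1$, the oracle's expected posterior variance of $x$ is at most $1/((1-\eps)n)$. Hence $\frac1n\sum_i\E\sigma_i^2(R)\le2/(1-\eps)$.

Now pair each $a\in[2j\eta,(2j+1)\eta)$, $j\in\mathbb Z$, with $a+\eta$. The laws $\mathcal N(a,1)$ and $\mathcal N(a+\eta,1)$ are within total variation distance $\eta$, so they have a common $\eta$-contamination (see \cite{CGR18}). The adversary uses it on the first $n-1$ measurements, and sets $y_n=0$ whenever $n\in S$. Given $n\in S$, the data have the same law for both members of a pair. So every estimator has $\E(\hat f_n-f_n)^2=\Omega(\eta^3n^2)$. Its average squared error is $\Omega(\eta^3n)$, which is unbounded for every $\eta>0$.

\begin{thebibliography}{CKMY22}

\bibitem[AHO25]{AHO25} O.~Abawonse, J.~H\k{a}z{\l}a, and R.~O'Donnell. Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes. Preprint, 2025.

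\bibitem[Bha26]{Bha26} A sharp Bhattacharyya entropy inequality for binary linear codes. arXiv:2612.21208, 2026.

\bibitem[BKS20]{BKS20} I.~Bogunovic, A.~Krause, and J.~Scarlett. Corruption-tolerant Gaussian process bandit optimization. arXiv:2003.01971, 2020.

\bibitem[CGR18]{CGR18} M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Annals of Statistics}, 2018.

\bibitem[Cha05]{Cha05} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. Preprint, 2005.

\bibitem[CKMY21]{CKMY21} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Online and distribution-free robustness: regression and contextual bandits with Huber contamination. In \emph{FOCS}, 2021.

\bibitem[CKMY22]{CKMY22} S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau. Kalman filtering with adversarial corruptions. In \emph{STOC}, 2022. arXiv:2111.06395.

\bibitem[CLM$^+$15]{CLM15} M.~Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford. Uniform sampling for matrix approximation. In \emph{ITCS}, 2015.

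\bibitem[CMS25]{CMS25} G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos. Sparse linear regression is easy on random supports. Preprint, 2025.

\bibitem[CS89]{CS89} K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete and Computational Geometry}, 1989.

\bibitem[DPT21]{DPT21} I.~Diakonikolas, J.~Park, and C.~Tzamos. ReLU regression with Massart noise. In \emph{NeurIPS}, 2021.

\bibitem[EBK25]{EBK25} A.~Ezzerg, I.~Bogunovic, and J.~Knoblauch. Robust Bayesian optimisation with unbounded corruptions. arXiv:2511.15315, 2025.

\bibitem[GT01]{GT01} S.~Goreinov and E.~Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. \emph{Contemporary Mathematics}, 280, 2001.

\bibitem[HL24]{HL24} S.~Hopkins and A.~Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768, 2024.

\bibitem[HSS21]{HSS21} J.~H\k{a}z{\l}a, A.~Samorodnitsky, and O.~Sberlo. On codes decoding a constant fraction of errors on the BSC. In \emph{STOC}, 2021.

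\bibitem[LV10]{LV10} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Transactions on Information Theory}, 2010.

\bibitem[PS13]{PS13} S.~Y. Park and A.~Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107, 2013.

\bibitem[Sam20]{Sam20} A.~Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. \emph{IEEE Transactions on Information Theory}, 66(2):742--748, 2020.

\bibitem[SM94]{SM94} I.~Schick and S.~Mitter. Robust recursive estimation in the presence of heavy-tailed observation noise. \emph{Annals of Statistics}, 1994.

\bibitem[SSF$^+$04]{SSF04} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~Jordan, and S.~Sastry. Kalman filtering with intermittent observations. \emph{IEEE Transactions on Automatic Control}, 49(9):1453--1464, 2004.

\end{thebibliography}

\end{document}
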